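# Cutting planes for minimax problems with an unreliable inner solver: the mean error is enough, and so is the median

Claude

*Autonomous unpublished manuscript*

The paper deals with minimax problems whose outer variable has a small dimension $n$. Such problems are solved by a cutting plane method that receives $\delta$-subgradients from an inner solver. The known guarantees depend on the *largest* error of the inner solver, since one bad cut may remove the solution for good. We ask whether this is the price of linear convergence, and show that it is not. First, we give a deterministic method that makes $O(n\log(1/\varepsilon))$ steps and whose error is $\varepsilon$ plus the *average* inner error, multiplied by a constant that can be taken arbitrarily close to one. The errors may be adversarial and need not be known. Second, we let each answer be a $\delta$-subgradient with some fixed probability above $1/2$, and an arbitrary vector otherwise. Then $\widetilde O(n)$ calls still give accuracy $\widetilde O(\delta)$. The threshold $1/2$ is exact, and both bounds are optimal up to logarithmic factors. The second method keeps a nonconvex localizer and measures its size by the mutual information of Gaussian channels at several scales. Neither method uses function values.

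Keywords: saddle point problems, cutting-plane methods, inexact oracle, accuracy certificates, robustness

## Introduction

Convex-concave problems

$$\min_{x\in\mathcal X}\Big\{G(x):=\max_{y}F(x,y)\Big\},\qquad \mathcal X\subset\mathbb R^{n},\tag{1}$$

with a small $n$ arise, for instance, as Lagrange duals of problems with few constraints. A natural way to solve them is to minimize $G$ by a cutting plane method, such as that of [Vaidya, 1996], and to obtain each cut from an approximate maximization in $y$. The errors of the cuts do not accumulate: if every inner problem is solved with accuracy $\delta$, the final error grows by only $\delta$ [Gladin et al., 2021].

In [Gladin, Borodich, 2022] this scheme is combined with a *randomized* inner solver, whose accuracy is controlled only in expectation. All $N$ cuts must be good at the same time. Therefore, to obtain accuracy $\varepsilon$ with probability $1-\sigma$, Proposal 1 of that paper asks the inner solver for expected accuracy of order $\varepsilon\sigma/N$. This suggests the following question.

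*Does a linearly convergent outer method really need all of its cuts to be accurate? Which statistic of the inner errors determines the attainable accuracy?*

We consider three scenarios. In the first, the errors are arbitrary and small only on average. In the second, they are small in expectation. In the third, only their median is small, so that almost half of the answers may be arbitrary vectors.

The closest earlier results are as follows. Gradient-type methods depend on an average of the oracle errors [Polyak, 1987; Devolder, Glineur, Nesterov, 2014], but their rate on nonsmooth problems is sublinear. Accuracy certificates [Nemirovski, Onn, Rothblum, 2010; Gladin, Gasnikov, Dvurechensky, 2025] let a cutting plane method work without function values, but a certificate may put most of its weight on one bad cut. The method of [Fomin, Gasnikov, 2026] avoids accurate inner solves by using function values and the internal lower model of a specific accelerated solver, whereas our inner solver is a black box. Robust gradient estimators [Diakonikolas et al., 2019] tolerate a constant fraction of outliers, with an error governed by the spread of the good gradients. For $\delta$-subgradients of a nonsmooth function this spread need not be small. Finally, log-concave densities replace hard cuts in corruption-robust contextual search [Paes Leme, Podimata, Schneider, 2022], and our first method follows that idea.

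### *Preliminaries*

We write $t_+=\max\{t,0\}$ and $G_*=\min_{\mathcal X}G$. The symbol $\widetilde O$ hides factors that are polylogarithmic in $n$, the inverse relative accuracy and $1/\sigma$.

**Definition 1.** The *error* of a vector $v$ at a point $x\in\mathcal X$ is
$$\max_{u\in\mathcal X}\{G(x)+\langle v,u-x\rangle-G(u)\}.$$
A vector with error at most $\delta$ is a *$\delta$-subgradient* at $x$.

Adding two such inequalities shows that $\delta$-subgradients $v$ at $x$ and $v'$ at $x'$ satisfy

$$\langle v'-v,x'-x\rangle\geqslant-2\delta.\tag{2}$$

**Definition 2.** A random point $\hat x\in\mathcal X$ is an *$(\varepsilon,\sigma)$-solution* if $G(\hat x)-G_*\leqslant\varepsilon$ with probability at least $1-\sigma$.

Besides standard properties of entropy, mutual information and the divergence $\mathrm{KL}$, we use two published facts.

* If a real random variable $\rho$ is log-concave and $\mathbb E\rho=0$, then $\mathbb P(\rho\geqslant0)\geqslant1/e$ [Lovász, Vempala, 2007]. Linear images of log-concave laws, and their tail functions, are log-concave by Prékopa's theorem.
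* For $1<r\leqslant2$, the norm of any space $L^r$ satisfies [Ball, Carlen, Lieb, 1994]

$$\Big\|\frac{v+v'}2\Big\|^2+(r-1)\Big\|\frac{v-v'}2\Big\|^2\leqslant\frac{\|v\|^2+\|v'\|^2}2.\tag{3}$$

### *Formulation of the problem*

**Condition 1.** *$\mathcal X\subset\mathbb R^n$ is a known compact convex set with nonempty interior. The function $G$ is convex and continuous on $\mathcal X$, and $\max_{\mathcal X}G-G_*\leqslant B$ for a known $B$.*

At call $k$ a method chooses $x_k\in\mathcal X$ and receives a vector $v_k$. The error $\delta_k$ of this vector is not observed. We count oracle calls and treat all other computations as free. The first result needs no further assumptions. The other two use one of the following, with known parameters $0<\delta\leqslant B$ and $\omega\in(0,1/2]$.

**Condition 2.A.** *$\mathbb E[\delta_k\mid\text{past},x_k]\leqslant\delta$.*

**Condition 2.B.** *$\mathbb P(\delta_k\leqslant\delta\mid\text{past},x_k)\geqslant\frac12+\omega$.*

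Subject to these conditions, an adversary who knows $G$ and the history may choose both the good and the bad answers. Table 1 summarizes the results.

Table 1. Requirements on the errors that suffice for accuracy $\varepsilon$

| Method | Requirement | Number of calls $N$ |
|---|---|---|
| Subgradient method, Lipschitz $G$ | $\frac1N\sum_k\delta_k\leqslant\varepsilon/2$ | of order $\varepsilon^{-2}$ |
| [Gladin et al., 2021] | $\max_k\delta_k\leqslant\varepsilon/2$ | $\widetilde O(n)$ |
| [Gladin, Borodich, 2022] | $\mathbb E\delta_k\leqslant\varepsilon\sigma/(2N)$ | $\widetilde O(n)$ |
| **Theorem 1** | $\frac1N\sum_k\delta_k\leqslant\varepsilon/2$ | $O(n\log(2B/\varepsilon))$ |
| **Theorem 2** | Condition 2.A, $\delta=\varepsilon/15$ | $\widetilde O(n)$ |
| **Theorem 3**, fixed $\omega$ | Condition 2.B, $\delta=\varepsilon/\widetilde O(1)$ | $\widetilde O(n)$ |

## Outline of the Approach

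We first record what no method can do.

**Proposal 1.** *For every method, deterministic or randomized, and every number of calls $N$, there are instances satisfying Condition 1 with each of the following properties.*

1. *All errors are at most $\delta$, and $\mathbb EG(\hat x)-G_*\geqslant\delta n/(n+1)$.*
2. *(For $n\geqslant3$.) All but at most $4N/(n+1)$ answers are exact, and $G(\hat x)-G_*\geqslant B/(2n)$ with probability at least $1/2$.*
3. *Each answer is exact with probability $1/2$, independently of the past, and $G(\hat x)-G_*\geqslant B/2$ with probability at least $1/2$.*

In addition, deterministic methods need $\Omega(n\log(B/\varepsilon))$ calls on a cube even with an exact oracle [Nemirovski, Yudin, 1983].

By part 2, when the adversary decides *which* calls fail, the average error cannot be replaced by a median. When failures are random, one can repeat a call. A *batch* consists of $b$ calls at one point, with $b$ odd. Call an answer *good* if it is a $\delta$-subgradient, and call a batch *sound* if at least $(1+\omega)b/2$ of its answers are good. Under Condition 2.B, the Azuma–Hoeffding inequality gives

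$$\mathbb P(\text{the batch is not sound}\mid\text{past})\leqslant e^{-b\omega^2/2}.\tag{4}$$

In a sound batch, the median of any linear functional lies between its values at two good answers.

Repetition alone is not enough, because a sound batch does not determine a valid cut. On the simplex with vertices $e_1,\dots,e_{n+1}$ and center $c$, consider

$$G_j(x)=B\max_{i\ne j}x_i.\tag{5}$$

For every $j$, all but one of the vectors $Be_1,\dots,Be_{n+1}$ are exact subgradients of $G_j$ at $c$. A common $\delta$-subgradient $v$ would satisfy $\langle v,e_j-c\rangle\leqslant\delta-B/(n+1)$ for all $j$. Summing over $j$ gives $\delta\geqslant B/(n+1)$. Thus aggregation at one point already fails when a fraction $1/(n+1)$ of the answers is bad.

Our first method replaces cuts by hinge penalties, so that a bad answer does harm only in proportion to its error. Our second method removes a point when most answers of a batch vote against it. The remaining set is not convex, and two new ingredients are needed: a procedure that finds a point where the good answers nearly agree, and a measure of size that decreases after every such vote.

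## The methods used

### *Soft cuts and the mean error*

Fix $0<\varepsilon\leqslant B$ and $0<\theta\leqslant1$. The method works in the convex body
$$\mathcal C=\{(tx,t):x\in\mathcal X,\ 0\leqslant t\leqslant1/\varepsilon\}\subset\mathbb R^{n+1}.$$
The extra coordinate lets it treat all possible sizes of the errors at once.

**Algorithm 1.** Soft cutting plane method

**Require:** $\eta=\theta/10$, $N\geqslant\eta^{-2}(n+1)\ln\frac{3B}{\eta\varepsilon}$.

1. For $k=1,\dots,N$:
   * Let $(w_k,t_k)$ be the mean of the density on $\mathcal C$ proportional to $\exp\big(-\eta\sum_{i<k}(1+\rho_i)_+\big)$.
   * Call the oracle at $x_k=w_k/t_k$ and put $\rho_k(w,t)=\langle v_k,w-tx_k\rangle$.
2. Among the weights with $\sum_k\lambda_k=1$ and $0\leqslant\lambda_k\leqslant(1+\theta)/N$, choose those minimizing $\max_{x\in\mathcal X}\sum_k\lambda_k\langle v_k,x_k-x\rangle$.

**Ensure:** $\hat x=\sum_k\lambda_kx_k$.

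**Theorem 1.** *Under Condition 1, for every sequence of answers, Algorithm 1 returns a point with*

$$G(\hat x)-G_*\leqslant\varepsilon+\min\Big\{\frac{1+\theta}N\sum_{k=1}^N\delta_k,\ \max_k\delta_k\Big\}.$$

By part 1 of Proposal 1, the factor $1+\theta$ cannot be replaced by a dimension-free constant below one.

On a segment, medians do give valid cuts. This allows us to compare points without function values.

**Lemma 1.** *There is a procedure $\mathrm{Best}(z_1,\dots,z_q)$ that draws $O(q\log(2B/\delta))$ batches and, if they are sound, returns $z\in\mathcal X$ with $G(z)\leqslant\min_iG(z_i)+2\delta\lceil\log_2q\rceil$.*

**Theorem 2.** *Let Conditions 1 and 2.A hold and let $\sigma<1/10$. A $(15\delta,\sigma)$-solution can be found with*

$$O\Big(q\log\frac{2B}\delta\,\Big(n+\log\frac{q\log(2B/\delta)}\sigma\Big)\Big)\quad\textit{calls, where}\quad q=O\Big(\log\frac1\sigma\,\log\log\frac1\sigma\Big).$$

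### *The size of a nonconvex localizer*

The problem is affinely invariant. By John's theorem we may assume that $\operatorname{vol}\mathcal X=1$ and that $\mathcal X$ lies between concentric balls of radii $\varrho$ and $n\varrho$. The inner ball contains a cube with side $2\varrho/\sqrt n$, so $\operatorname{diam}\mathcal X\leqslant n^{3/2}$. With a sufficiently large absolute constant $C_0$, put

$$\Lambda=\ln\frac{4nB}\delta,\qquad J=\lceil\log_2(C_0n\Lambda)\rceil,\qquad T=2^J,\qquad\zeta=10^{-5}J^{-4}.$$

Let $A$ be an invertible matrix, let $U$ have a law $\pi$ on $\mathcal X$, and let $\Xi$ be an independent standard Gaussian vector. Denote by $I_s(\pi,A)$ the mutual information between $U$ and $AU+s\Xi$. For a nonempty compact $S\subseteq\mathcal X$ define

$$\Phi(\pi,A)=\sum_{s\in\{2^{-J},\dots,2^J\}}s\,I_s(\pi,A)-\ln|\det A|,\qquad V(S)=\inf_A\ \max_{\pi\text{ on }S}\Phi(\pi,A).\tag{6}$$

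The maximum is attained because $\Phi$ is weakly continuous in $\pi$. The function $V$ is monotone under inclusion and will replace the logarithm of the volume. Summing information over scales is an idea from chaining [Asadi, Abbe, Verdú, 2018], and the optimization over $A$ imitates the $\ell$-position of a convex body [Figiel, Tomczak-Jaegermann, 1979].

A *design* for $S$ is a pair $(\pi,A)$ in which $\pi$ maximizes $\Phi(\cdot,A)$ over the laws on $S$ and $\Phi(\pi,A)\leqslant V(S)+\zeta$. For a design we write

$$\bar x=\mathbb E_\pi U,\qquad\ell_v(u)=\langle v,u-\bar x\rangle,\qquad\|v\|_\pi=\mathbb E_\pi|\ell_v|.$$

**Lemma 2.** *Let $S\subseteq\mathcal X$ be compact with $\operatorname{vol}S\geqslant(\delta/B)^n$. Then $V(\mathcal X)-V(S)=O(n\Lambda)$, and every design for $S$ has the following properties.*

1. *For all $v\neq0$, $\ 0<\max_S|\ell_v|\leqslant T^2\|v\|_\pi$.*
2. *If a law $\pi'$ on $S$ satisfies $\Phi(\pi',A)\geqslant\Phi(\pi,A)-2\zeta$, then for all $v$*

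$$\mathbb E_{\pi'}|\ell_v|\leqslant\tfrac54\|v\|_\pi,\qquad\mathbb E_{\pi'}(\ell_v)_+\geqslant\tfrac14\|v\|_\pi.\tag{7}$$

The second property holds even if the positive part of $\ell_v$ is carried by a set of very small probability. The volume of $S$ may barely change when such a set is removed, but $V(S)$ does.

### *Majority cuts and the median error*

Given a design, put $\|v\|=(\mathbb E_\pi|\ell_v|^r)^{1/r}$ with $r=1+1/(2J)$, and let $\|\cdot\|_*$ be the dual norm. Since $T^{2(r-1)}=2$, part 1 of Lemma 2 gives

$$\|v\|_\pi\leqslant\|v\|\leqslant2\|v\|_\pi.\tag{8}$$

The next procedure moves the query point *uphill* until the good answers nearly coincide. Each step is proposed by a single answer and verified by a median. Its parameters are

$$\beta=\frac{\omega^2}{10^6J},\qquad a_0=\frac{80\,\delta}{\beta^2}.$$

**Algorithm 2.** Search for agreement

1. Put $x=\bar x$, $a=a_0$. Draw a batch at $x$ and call it current.
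2. Put $a'=(1+\beta)a$ and $h=2\delta/(\beta a')$.
3. For each $v$ in the current batch with $\|v\|>a'$:
   * Choose $d$ with $\|d\|_*=1$ and $\langle v,d\rangle=\|v\|$. Draw a test batch at $x+hd$.
   * If the median of $\langle\cdot,d\rangle$ over the test batch is at least $(1-\beta)a'$, replace $x$ by $x+2hd$ and $a$ by $a'$, draw a new current batch at $x$, and go to step 2.

**Ensure:** $x$, $a$ and the current batch.

**Lemma 3.** *If all batches are sound, Algorithm 2 queries only points of $\mathcal X$ and stops after $O(b\Lambda/\beta)$ batches with $\|x-\bar x\|_*\leqslant1/20$. Every good answer $v$ in the returned batch has $\|v\|\leqslant1.1a$. If $a>a_0$, then any good answers $v,v'$ in this batch also satisfy*

$$\|v\|\geqslant0.8a,\qquad\|v-v'\|\leqslant\omega a/100.$$

**Algorithm 3.** Majority cutting plane method

**Require:** batch size $b$, depth $H=3a_0/\omega$.

1. Put $S=\mathcal X$.
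2. While $\operatorname{vol}S\geqslant(\delta/B)^n$:
   * Choose a design for $S$ and run Algorithm 2. Record its point $x$, and let $v_1,\dots,v_b$ be its batch.
   * Replace $S$ by $\{u\in S:\operatorname{median}_i\langle v_i,u-x\rangle\leqslant-H\}$.

**Ensure:** the result of $\mathrm{Best}$ applied to the recorded points.

If the budget of calls stated below is exhausted, the method stops and returns an arbitrary point.

**Theorem 3.** *Let Conditions 1 and 2.B hold. For a suitable $b=O\big(\omega^{-2}(J+\log\frac1{\omega\sigma})\big)$, Algorithm 3 returns an $(\varepsilon,\sigma)$-solution with*

$$\varepsilon=O\big(\omega^{-5}J^2\delta\big)\qquad\textit{after}\qquad O\big(n\Lambda^2J^5b^2\omega^{-2}\big)\ \textit{calls}.$$

Recall that $J=O(1+\log n+\log\log(4B/\delta))$. For a fixed $\omega$, the accuracy is therefore $\widetilde O(\delta)$ and the number of calls is $\widetilde O(n)$. By Proposal 1, the value $\omega=0$ cannot be allowed.

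## Solving Saddle-Point Problems

We return to (1), with the objective of [Gladin, Borodich, 2022]:

$$F(x,y)=g(x)+\frac1m\sum_{i=1}^mf_i(x,y)-h(y).$$

Suppose that an inner method $\mathcal M_2$ returns $y$ at a point $x$, and that we answer with $v\in\partial_xF(x,y)$. Since $G(u)\geqslant F(u,y)\geqslant F(x,y)+\langle v,u-x\rangle$, the error of $v$ is at most the inner gap $G(x)-F(x,y)$. One call costs a run of $\mathcal M_2$, one subgradient of $g$ and $m$ subgradients of the $f_i$ in $x$. Theorems 1–3 immediately give the following.

**Corollary 1.** *Let $F$ be convex in $x$, let Condition 1 hold, and let the guarantees of $\mathcal M_2$ below hold at each call conditionally on the past.*

1. *If the expected inner gap is at most $\varepsilon/2$, then $O(n\log(2B/\varepsilon))$ calls give $\mathbb EG(\hat x)-G_*\leqslant\varepsilon$.*
2. *If the expected inner gap is at most $\varepsilon/15$, then $\widetilde O(n)$ calls give an $(\varepsilon,\sigma)$-solution.*
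3. *There is $\delta=\varepsilon/\widetilde O(1)$ such that, if the inner gap is at most $\delta$ with probability at least $0.51$, then $\widetilde O(n)$ calls give an $(\varepsilon,\sigma)$-solution. This remains true if the failed calls return arbitrary vectors.*

Thus the factor $\sigma/N$ in the required inner accuracy is unnecessary. For L-Katyusha, removing it changes only a logarithm. For an inner method whose cost at accuracy $\widetilde\varepsilon$ is of order $\widetilde\varepsilon^{-\alpha}$, it removes a factor $(n/\sigma)^\alpha$, up to logarithms, from the bound in Proposal 1 of [Gladin, Borodich, 2022].

Remark 1. If values of $F$ are available and the vector $v$ is always computed correctly from $y$, one can simply keep the best of several inner runs. Corollary 1 uses no values. Its third part also covers faults in $v$ itself, which a value at the query point does not reveal.

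## Conclusion

Linear convergence does not force a cutting plane method to depend on its worst cut. For adversarial errors the accuracy is determined by their mean, with an asymptotically optimal constant and the optimal order of the number of calls. For randomly occurring failures the median suffices, up to logarithmic factors, for every failure probability below $1/2$.

The results concern oracle complexity. Algorithm 1 needs means of log-concave densities. Algorithm 3 optimizes over measures on a nonconvex set, and we do not know a polynomial-time implementation of it. We also do not know whether the factor $J^2$ in its accuracy can be removed.

## Proofs

### *Proof of Proposal 1*

In parts 1 and 2, $\mathcal X$ is the simplex of (5), viewed in its affine hull. The index $j$ is uniform on $\{1,\dots,n+1\}$, and a fixed instance is obtained by averaging.

1. Take $G(x)=\delta(1-x_j)$ and always answer $0$. The output is independent of $j$, so its expected gap is $\delta n/(n+1)$.

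2. First run the method against the oracle that answers $Be_{i(x)}$, where $i(x)$ is the first index of a largest coordinate of $x$. This run is independent of $j$. An answer is exact for $G_j$ unless $i(x)=j$. With probability at least $3/4$, this exception occurs at most $4N/(n+1)$ times. With probability at least $n/(n+1)\geqslant3/4$, the output has $\hat x_j\leqslant1/2$, and then $G_j(\hat x)\geqslant B/(2n)$, while $\min G_j=0$. Now let the oracle switch to exact answers whenever it would exceed the allowed number of exceptions. On the intersection of the two events the run is unchanged.

3. On $[0,1]^n$ take $G(x)=Bx_1$ or $G(x)=B(1-x_1)$, and answer $\pm Be_1$ with equal probabilities. The output has the same law in both cases, and the two gaps add up to $B$. ∎

### *Proof of Theorem 1*

Put $\bar\delta=\frac1N\sum_k\delta_k$. If $\bar\delta>B$ the claim is trivial, so assume $\bar\delta\leqslant B$. Let
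$$W_k=\int_{\mathcal C}\exp\Big(-\eta\sum_{i\leqslant k}(1+\rho_i(z))_+\Big)dz.$$

* **Each step decreases $W_k$.** Under the density used at step $k$, the variable $\rho_k$ is log-concave with mean zero. Put $Y=(1+\rho_k)_+$ and $P(y)=\mathbb P(Y>y)$ for $y\geqslant0$. The function $P$ is log-concave, $p:=P(0)\geqslant1/e$, and $\mu:=\int_0^\infty P=\mathbb EY\geqslant1$.

  The function $pe^{-py/\mu}$ has the same value at zero and the same integral as $P$. By log-concavity, $P$ lies above it on an initial interval and below it afterwards. Since $e^{-\eta y}$ decreases,
  $$1-\mathbb Ee^{-\eta Y}=\eta\int_0^\infty e^{-\eta y}P(y)\,dy\geqslant\frac{\eta}{\eta/p+1/\mu}\geqslant\frac\eta{1+e\eta}.$$
  Hence $W_N/W_0\leqslant\exp(-\eta N/(1+e\eta))$.

* **Every point has a large penalty.** Put $L(z)=\frac1N\sum_k(1+\rho_k(z))_+$. By Definition 1, $\rho_k\leqslant(B+\delta_k)/\varepsilon$ on $\mathcal C$, so $L\leqslant3B/\varepsilon$ there. We use the shrinking argument of [Blum, Kalai, 1999]. Fix $z\in\mathcal C$ and put $\gamma=\eta\varepsilon/(3B)$. By convexity, $L\leqslant L(z)+\eta$ on $(1-\gamma)z+\gamma\mathcal C$. Thus $W_N/W_0\geqslant\gamma^{n+1}e^{-\eta N(L(z)+\eta)}$. Comparing the two bounds and using the choice of $N$, we get
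  $$L(z)\geqslant\frac1{1+e\eta}-2\eta\geqslant1-\frac\theta2\geqslant\frac1{1+\theta}.\tag{9}$$

* **There is a certificate with small weights.** Fix $x\in\mathcal X$ and put $r_k=\langle v_k,x-x_k\rangle$. Linear programming duality for the weights in step 2 gives
  $$\max_\lambda\sum_k\lambda_kr_k=\min_{c\in\mathbb R}\Big\{-c+\frac{1+\theta}N\sum_k(r_k+c)_+\Big\}.$$
  For $c\leqslant\varepsilon$ the expression in braces is at least $-\varepsilon$. For $c>\varepsilon$ it equals $c\,[(1+\theta)L(x/c,1/c)-1]$, which is nonnegative by (9). By the minimax theorem, the weights chosen by the algorithm satisfy $\sum_k\lambda_k\langle v_k,x_k-x\rangle\leqslant\varepsilon$ for all $x\in\mathcal X$.

Finally, for a minimizer $x_*$,
$$G(\hat x)-G_*\leqslant\sum_k\lambda_k\big(\langle v_k,x_k-x_*\rangle+\delta_k\big)\leqslant\varepsilon+\sum_k\lambda_k\delta_k.$$
The last sum is at most $(1+\theta)\bar\delta$ and at most $\max_k\delta_k$. ∎

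### *Proof of Lemma 1*

For two points, apply Algorithm 1 with $\varepsilon=\delta$ and $\theta=1$ to the function $t\mapsto G(z_1+t(z_2-z_1))$ on $[0,1]$. Answer each query by the median of $\langle v,z_2-z_1\rangle$ over a batch. The $\delta$-subgradients of a function of one variable form an interval, so the median of a sound batch is one of them. By Theorem 1, the output has value at most $\min\{G(z_1),G(z_2)\}+2\delta$. For $q$ points, use a knockout tournament with $q-1$ such matches and depth $\lceil\log_2q\rceil$. ∎

### *Proof of Theorem 2*

We may assume $4\delta\leqslant B$. By Markov's inequality, Condition 2.B holds with $4\delta$ in place of $\delta$ and with $\omega=1/4$. We use $\mathrm{Best}$ with these parameters.

Run Algorithm 1 $q$ times with $\varepsilon=\delta$ and $\theta=1$. The outputs $z_i$ have gaps $\Delta_i=G(z_i)-G_*$ with $\mathbb E[\Delta_i\mid\text{earlier runs}]\leqslant3\delta$. Put
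$$z=\mathrm{Best}(z_1,\dots,z_q),\qquad z_i'=\mathrm{Best}(z_i,z),\qquad\hat x=\frac1q\sum_iz_i'.$$

Let $K=6+8\lceil\log_2q\rceil$. With probability at least $1-2^{-q}$, some $\Delta_i$ is at most $6\delta$. If, in addition, all batches are sound, then $G(z)-G_*\leqslant K\delta$, and therefore
$$G(\hat x)-G_*\leqslant8\delta+\frac{K\delta}q\sum_iX_i,\qquad X_i=\min\Big\{\frac{\Delta_i}{K\delta},1\Big\}.$$

Since $e^t\leqslant1+2t$ on $[0,1]$, we have $\mathbb E\exp(\sum_iX_i)\leqslant e^{6q/K}$. Hence $\sum_iX_i\leqslant7q/K$ except with probability $e^{-q/K}$, and then the gap is at most $15\delta$.

Choose $q$ of the stated order with $q/K\geqslant\ln(3/\sigma)$. By (4), batches of size $O(\log(q\log(2B/\delta)/\sigma))$ are all sound except with probability $\sigma/3$. The three failure probabilities add up to at most $\sigma$. ∎

### *Proof of Lemma 2*

Let $\xi,\xi'$ be independent standard normal variables. By the choice of $C_0$, the number $J$ exceeds any absolute constant that we need. In particular,
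$$\tau:=\mathbb E\big[(|\xi|+J)(|\xi|+1-J)_+\big]\leqslant T^{-3}.$$

**Step 1. The range of $V$.** We always have $I_s(\pi,A)\leqslant\operatorname{diam}(A\mathcal X)^2/(2s^2)$. Taking $A$ to be the identity divided by $n^{3/2}T$ gives $V(\mathcal X)\leqslant1+n\ln(n^{3/2}T)$.

Let $\pi_0$ be uniform on $S$. Adding independent noise does not decrease differential entropy, so for every $A$

$$I_2(\pi_0,A)-\ln|\det A|\geqslant\ln\operatorname{vol}S-n\ln\big(2\sqrt{2\pi e}\big)\geqslant V_0:=-n\Big(\ln\frac B\delta+3\Big).\tag{10}$$

Thus $V(S)\geqslant V_0$. Since $T<2C_0n\Lambda$, we have $V(\mathcal X)-V_0\leqslant C_1n(\Lambda+\ln C_0)$ with $C_1$ independent of $C_0$. This proves the first assertion. For large $C_0$ it also gives

$$V(\mathcal X)+1<V_0+T/28.\tag{11}$$

**Step 2. For a design, $\operatorname{diam}(AS)\leqslant T$.** Otherwise let $\pi_1$ be uniform on two points of $S$ whose images are more than $T$ apart. The Gaussians of scale $T$ centered at these images are at total variation distance at least $0.38$. Pinsker's inequality gives $I_T(\pi_1,A)\geqslant0.38^2/2\geqslant1/14$. Mutual information is nonnegative and concave in the input law. Keeping only the scales $2$ and $T$ and using (10), we obtain
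$$\Phi\Big(\frac{\pi_0+\pi_1}2,A\Big)\geqslant I_2(\pi_0,A)+\frac T{28}-\ln|\det A|\geqslant V_0+\frac T{28}.$$
By (11) this exceeds $V(S)+\zeta$, a contradiction.

Both remaining assertions are homogeneous in $v$. So it suffices to consider
$$Z(u)=\langle\vartheta,A(u-\bar x)\rangle$$
for a Euclidean unit vector $\vartheta$. By Step 2, $|Z|\leqslant T$ on $S$.

**Step 3. The loss in $\Phi$ controls the divergences.** Let $\pi'$ be a law on $S$ and put $D=\Phi(\pi,A)-\Phi(\pi',A)\geqslant0$. Let $p_s$ and $p_s'$ be the densities of $AU+s\Xi$ under $\pi$ and $\pi'$. The quantity
$$I_s(\pi',A)+\mathrm{KL}(p_s'\|p_s)=\int\mathrm{KL}\big(\mathcal N(Au,s^2\mathrm{Id})\,\|\,p_s\big)\,d\pi'(u)$$
is affine in $\pi'$. Hence, for $\pi_t=(1-t)\pi+t\pi'$,
$$0\geqslant\Phi(\pi_t,A)-\Phi(\pi,A)=t\Big(\sum_ss\,\mathrm{KL}(p_s'\|p_s)-D\Big)-\sum_ss\,\mathrm{KL}\big((1-t)p_s+tp_s'\,\|\,p_s\big).$$
Since $S$ is compact, the ratio $p_s'/p_s$ grows at most exponentially. So the $\chi^2$-divergences are finite and the last sum is $O(t^2)$. Letting $t\to0$ yields

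$$\sum_ss\,\mathrm{KL}(p_s'\|p_s)\leqslant D.\tag{12}$$

**Step 4. Chaining.** We claim that for every 1-Lipschitz function $\varphi$ with $\varphi(0)=0$ and every $\alpha\in(0,1]$,

$$\mathbb E_{\pi'}\varphi(Z)-\mathbb E_\pi\varphi(Z)\leqslant\frac{2J}\alpha D+4J\alpha\,\mathbb E_\pi|Z|+\frac{3J}T.\tag{13}$$

Define the soft threshold $Q_s(y)=\operatorname{sign}(y)(|y|-Js)_+$. For every real $z$,

$$|Q_s(z+s\xi)-z|\leqslant s(|\xi|+J),\qquad|Q_s(z+s\xi)|\leqslant|z|+s(|\xi|-J)_+.\tag{14}$$

For each of the $2J$ scales $s<T$, put
$$\psi_s(y)=\varphi(Q_s(y))-\mathbb E\varphi\big(Q_{2s}(y+\sqrt3\,s\xi')\big).$$
Then $|\psi_s|\leqslant Js+\sqrt3s\leqslant2Js$. The variable $s\xi+\sqrt3s\xi'$ has the law of $2s\xi$, so (14) gives $\mathbb E_\pi|\psi_s(Z+s\xi)|\leqslant2\mathbb E_\pi|Z|+3s\tau$. For the same reason, under either $\pi$ or $\pi'$,
$$\sum_{s<T}\mathbb E\psi_s(Z+s\xi)=\mathbb E\varphi\big(Q_{1/T}(Z+\xi/T)\big)-\mathbb E\varphi\big(Q_T(Z+T\xi)\big).$$
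By (14), the first term on the right differs from $\mathbb E\varphi(Z)$ by at most $(J+1)/T$. The second is at most $T\tau$ in absolute value, because $|Z|\leqslant T$.

Apply the variational inequality $\mathbb E'f\leqslant\mathrm{KL}+\ln\mathbb Ee^f$ to $f=\alpha\psi_s(Z+s\xi)/(2Js)$. This is a function of $AU+s\Xi$ when $\xi=\langle\vartheta,\Xi\rangle$. Since $|f|\leqslant\alpha\leqslant1$, we have $e^f\leqslant1+f+\alpha|f|$, and so
$$\mathbb E_{\pi'}\psi_s-\mathbb E_\pi\psi_s\leqslant\frac{2Js}\alpha\mathrm{KL}(p_s'\|p_s)+\alpha\,\mathbb E_\pi|\psi_s|.$$
Sum over $s<T$ and use (12). The additive errors total at most $2(J+1)/T+5T\tau\leqslant3J/T$. This proves (13).

**Step 5. The design is not thin in any direction.** We claim that

$$\mathbb E_\pi|Z|\geqslant\frac1{40J^2}.\tag{15}$$

Suppose not. Put $\kappa=1/(20J^4)$ and $A'=\big(\mathrm{Id}+(\sqrt{1+\kappa}-1)\vartheta\vartheta^\top\big)A$. Observing $A'U+s\Xi$ gives the same information about $U$ as observing the pair
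$$Y=AU+s\Xi,\qquad Y'=\sqrt\kappa\,Z+s\xi'.$$
The estimate $\hat Z=Q_s(Z+s\langle\vartheta,\Xi\rangle)$ is a function of $Y$. By the chain rule and the Gaussian bound on entropy, for every law $\pi'$ on $S$,
$$I_s(\pi',A')-I_s(\pi',A)=I(U;Y'\mid Y)\leqslant\frac\kappa{2s^2}\mathbb E_{\pi'}(Z-\hat Z)^2.$$

By (14), $|Z-\hat Z|$ is at most $s(|\xi|+J)$ and at most $2|Z|+s(|\xi|-J)_+$. Multiplying these bounds gives
$$\mathbb E_{\pi'}(Z-\hat Z)^2\leqslant2s(J+1)\mathbb E_{\pi'}|Z|+s^2\tau.$$
Summing over the $2J+1$ scales, we obtain
$$\Phi(\pi',A')\leqslant\Phi(\pi,A)-D+\frac\kappa2\Big(5J^2\,\mathbb E_{\pi'}|Z|+\frac14\Big)-\frac12\ln(1+\kappa).$$

Inequality (13) with $\varphi=|\cdot|$ and $\alpha=1/(4J)$ gives $\mathbb E_{\pi'}|Z|\leqslant2\mathbb E_\pi|Z|+8J^2D+3J/T$. The terms with $D$ cancel by the choice of $\kappa$. As (15) is assumed to fail,
$$\Phi(\pi',A')\leqslant\Phi(\pi,A)+\frac\kappa2\Big(\frac14+\frac{15J^3}T+\frac14-1+\frac\kappa2\Big)\leqslant\Phi(\pi,A)-\frac\kappa8.$$
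This holds for every $\pi'$, so $V(S)\leqslant V(S)+\zeta-\kappa/8$. That is impossible, since $\zeta<\kappa/8$.

**Step 6. Conclusion.** Part 1 follows from $|Z|\leqslant T$, (15) and $40J^2\leqslant T$.

For part 2, take $\alpha=1/(32J)$ in (13). If $D\leqslant2\zeta$, its right-hand side is at most
$$128J^2\zeta+\frac18\mathbb E_\pi|Z|+\frac{3J}T\leqslant\frac18\mathbb E_\pi|Z|+\frac1{320J^2}\leqslant\frac14\mathbb E_\pi|Z|.$$
Use this with $\varphi(z)=|z|$ and with $\varphi(z)=-z_+$. Since $\mathbb E_\pi Z=0$, we have $\mathbb E_\pi Z_+=\frac12\mathbb E_\pi|Z|$, and (7) follows. ∎

### *Proof of Lemma 3*

* **Feasibility.** If $\|d\|_*\leqslant1$, then by (8), for every $v$,
  $$\langle v,d\rangle\leqslant2\|v\|_\pi=4\mathbb E_\pi(\ell_v)_+\leqslant4\max_{\mathcal X}\ell_v.$$
  So $\mathcal X$ contains the dual ball of radius $1/4$ around $\bar x$. The successive levels are $a_j=(1+\beta)^ja_0$. Every query is therefore within dual distance
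  $$\sum_{j\geqslant1}\frac{4\delta}{\beta a_j}=\frac{4\delta}{\beta^2a_0}=\frac1{20}$$
  of $\bar x$.

* **The effect of a move.** If a test succeeds, some good answer at $x+hd$ has slope at least $(1-\beta)a'$ along $d$. By (2), every good answer at $x+2hd$ has slope at least $(1-2\beta)a'$ along $d$. Thus, after a move, all good answers in the current batch satisfy
  $$\langle v,d\rangle\geqslant(1-2\beta)a,\tag{16}$$
  where $d$ is the direction of that move.

* **Termination.** The point $x+d/5$ lies in $\mathcal X$, so a good answer has $\langle v,d\rangle\leqslant5(B+\delta)\leqslant10B$. By (16), $a\leqslant20B$ after every move. Hence there are $O(\Lambda/\beta)$ levels, and each uses at most $b+1$ batches.

* **The returned batch.** Suppose that a good $v$ has $\|v\|>a'$. By (2), all good answers in its test batch have slope at least $(1-\beta)a'$, so the test succeeds. At termination, therefore, all good answers have $\|v\|\leqslant(1+\beta)a\leqslant1.1a$.

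  If $a>a_0$, then (16) gives $\|v\|\geqslant0.8a$ and $\|(v+v')/2\|\geqslant(1-2\beta)a$ for good $v,v'$. By (3),
  $$\frac{\|v-v'\|^2}{8J}\leqslant(1+\beta)^2a^2-(1-2\beta)^2a^2\leqslant6\beta a^2.$$
  Thus $\|v-v'\|\leqslant\sqrt{48J\beta}\,a\leqslant\omega a/100$. ∎

### *Proof of Theorem 3*

Assume first that all batches are sound.

* **Every round except the last decreases $V$ by at least $\zeta$.** Let $(\pi,A)$ be the design of the round, and let $S'$ be the new compact set. Let $\mathcal G$ be the set of indices of good answers in the returned batch. For $u\in S'$, more than half of all indices satisfy $\langle v_i,u-x\rangle\leqslant-H$. By soundness,
  $$\#\{i\in\mathcal G:\langle v_i,u-x\rangle\leqslant-H\}\geqslant\omega b/2.\tag{17}$$
  Suppose that some law $\pi'$ on $S'$ has $\Phi(\pi',A)\geqslant\Phi(\pi,A)-2\zeta$, so that (7) holds.

  If $a=a_0$, then $x=\bar x$, and (17) gives $H\leqslant\frac2{\omega b}\sum_{i\in\mathcal G}|\ell_{v_i}(u)|$ on $S'$. Integrate with respect to $\pi'$ and use (7), (8) and Lemma 3. We get
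  $$H\leqslant\frac2\omega\cdot\frac54\cdot1.1a_0<\frac{3a_0}\omega=H,$$
  a contradiction.

  If $a>a_0$, fix a good answer $v$. For each index counted in (17),
  $$\ell_v(u)=\ell_{v-v_i}(u)+\langle v_i,u-x\rangle+\langle v_i,x-\bar x\rangle\leqslant|\ell_{v-v_i}(u)|+\frac{1.1a}{20}.$$
  Averaging over these indices shows that, on $S'$,
  $$(\ell_v)_+\leqslant\frac2{\omega b}\sum_{i\in\mathcal G}|\ell_{v-v_i}|+0.055a.$$
  By the first inequality in (7), (8) and Lemma 3,
  $$\mathbb E_{\pi'}(\ell_v)_+\leqslant\frac2\omega\cdot\frac54\cdot\frac{\omega a}{100}+0.055a=0.08a.$$
  But the second inequality in (7) gives $\mathbb E_{\pi'}(\ell_v)_+\geqslant\|v\|/8\geqslant0.1a$, again a contradiction.

  Hence no such $\pi'$ exists, and $V(S')\leqslant\Phi(\pi,A)-2\zeta\leqslant V(S)-\zeta$. By Lemma 2, the number of rounds is $R=O(n\Lambda J^4)$.

* **Some recorded point is nearly optimal.** Put $\gamma=\delta/B$. The set $(1-\gamma)x_*+\gamma\mathcal X$ has volume $\gamma^n$, and $G\leqslant G_*+\delta$ on it. The final set $S$ has a smaller volume, so some round removes a point $u$ of this set. In that round the median exceeds $-H$, so a good answer $v$ satisfies $\langle v,u-x\rangle>-H$. Therefore
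  $$G(x)\leqslant G(u)+H+\delta\leqslant G_*+H+2\delta.$$
  Since $\log R=O(J)$, Lemma 1 bounds the gap of the output by
  $$H+2\delta+2\delta\lceil\log_2R\rceil=O(\omega^{-5}J^2\delta).$$

* **Calls and probability.** By Lemmas 1 and 3, a run with sound batches draws at most
  $$K=O(Rb\Lambda/\beta)=O(n\Lambda^2J^5b\,\omega^{-2})$$
  batches. Take $Kb$ calls as the budget. By (4), the first $K$ batches are all sound except with probability $Ke^{-b\omega^2/2}$. Since $\log K=O(J+\log(b/\omega))$, this probability is at most $\sigma$ for a suitable $b=O\big(\omega^{-2}(J+\log\frac1{\omega\sigma})\big)$. ∎
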